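# Sharp Rates in the Approximate Karush–Kuhn–Tucker Condition for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a quantitative approximate Karush–Kuhn–Tucker (KKT) condition for finite dimensional multiobjective problems with locally Lipschitz data and inequality, equality and set constraints. Let $\sigma$ be continuous, nondecreasing and zero only at zero. If $1/\sigma$ is integrable at zero, then every local weak efficient solution has an approximate KKT sequence whose residual is at most $\sigma(\Gamma)$, where $\Gamma$ is the least improvement of the objectives at the current point. No constraint qualification is needed. The integral condition is also necessary, even for scalar $C^\infty$ problems, and the accompanying bound on the distance to the solution is sharp. For convex problems and for subanalytic problems, the exact requirement is instead that $\sigma(t)/t$ be unbounded near zero. We also study the constant in the inequality that links $\Gamma$ with the complementarity sum. If the residual only has to tend to zero, the best constant is $1$ in general. It is $2$ at non-KKT solutions of smooth problems with Lipschitz constraint gradients and no set constraint.

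**Keywords** Sequential optimality conditions · Approximate KKT condition · Multiobjective optimization · Osgood condition · Subanalytic functions

**Mathematics Subject Classification** 90C29 · 90C46 · 49J52

## 1 Introduction

A solution of an optimization problem may have no Karush–Kuhn–Tucker (KKT) multipliers when the constraints are degenerate. Sequential optimality conditions avoid this difficulty. They ask for points tending to the solution, and for multipliers that satisfy the KKT system at these points with a vanishing error.

For scalar problems, the basic condition of this kind is the approximate KKT (AKKT) condition [1]. Among its refinements are the complementary AKKT condition [2], the positive AKKT condition [3] and second-order conditions [4, 5]. Nonsmooth and directional versions are due to Mehlitz [6] and to Benko and Mehlitz [7].

Giorgi, Jiménez and Novo [8, Theorem 3.1] proved that the AKKT condition holds at the local weak efficient solutions of smooth multiobjective problems, with multipliers proportional to the constraint violations. Tuyen, Yao and Wen [9] extended this theorem to locally Lipschitz data. Efficient solutions are treated in [10], and cone constraints in [11].

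Along an AKKT sequence, let $R_k$ be the stationarity residual, $\Gamma_k$ the least improvement of the objectives over their values at the solution, and $s_k$ the complementarity sum. The theorems of [8, 9] leave two questions open.

The first is how small $R_k$ can be made. The statements only say that $R_k\to0$. The quadratic localizing term in their proofs gives $R_k\le(2\Gamma_k)^{1/2}$, and the quartic term used in [5] for scalar problems gives $R_k\le(4\Gamma_k)^{3/4}$. Higher powers give higher exponents, but, as far as we know, the attainable rates have not been characterized.

The second concerns the best constant in the inequality $\theta s_k\le\Gamma_k$. It is stated in [8] with $\theta=1$. However, a factor $2$ is lost there when the penalty term is differentiated, and the argument gives $\theta=1/2$. This is also the value obtained in [9].

In Sect. 3 we answer both questions. Let $\sigma$ be continuous, nondecreasing and zero only at zero.

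- For locally Lipschitz data and any fixed $\theta\in\,]0,1[$, the estimate $R_k\le\sigma(\Gamma_k)$ can always be achieved if and only if $\int_0^1dt/\sigma(t)<\infty$. The same sequence satisfies a sharp bound on the distance to the solution (Theorems 3.1 and 3.2).
- These estimates hold with $\theta=1$ at solutions that are not KKT-points, and at all solutions of $C^{1,1}$ problems without a set constraint. If only $R_k\to0$ is required, then $\theta=1$ is always possible, which proves the statement printed in [8]. At non-KKT solutions of smooth problems with $C^{1,\alpha}$ constraints, $\theta=1+\alpha$ is then possible. Both constants are optimal (Corollary 3.1 and Example 3.1).
- For convex data and for subanalytic data, the integral condition is replaced by $\limsup_{t\downarrow0}\sigma(t)/t=\infty$, which is again exact. For subanalytic data, the residual can also be bounded in terms of $s_k$, a quantity that does not involve the unknown solution (Theorems 3.3 and 3.4).

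In Sect. 4 we compare the new condition with earlier ones. It rejects a nonoptimal point that passes the tests of [1–5, 8].

Several tools come from earlier work. We use the scalarization and the penalty scheme of [8]. The pairing of $\sigma$ with $\int dt/\sigma(t)$ is familiar from Osgood's uniqueness criterion, from Zhong's version of Ekeland's principle [12] and from nonlinear error bounds [13]. Penalties of lower order are studied in [14], and an alternative between exact and asymptotic stationarity appears in [7]. Lemma 3.2 adapts the minimum norm multiplier argument of Bertsekas and Ozdaglar [15].

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\bar B(x,\delta)$ is a closed ball, $y_+$ is the componentwise positive part of $y$, and $\Lambda:=\{\lambda\in\mathbb R^p_+:\sum_l\lambda_l=1\}$. A function is $C^{1,\alpha}$, with $0<\alpha\le1$, if its gradient is locally Hölder continuous with exponent $\alpha$.

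We write $\partial$ for the limiting subdifferential and $N_\Omega$ for the limiting normal cone. The former reduces to the gradient for $C^1$ functions and to the usual subdifferential for convex functions. The following rules are in [16, Theorems 8.15, 9.13, 10.49 and Corollary 10.9].

**Proposition 2.1** *Let $\varphi,\varphi_1,\varphi_2:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^N$ be Lipschitz near $x$.*

(i) *If $x$ is a local minimizer of $\varphi$ on a closed set $\Omega$, then $0\in\partial\varphi(x)+N_\Omega(x)$.*

(ii) *One has $\partial(\varphi_1+\varphi_2)(x)\subset\partial\varphi_1(x)+\partial\varphi_2(x)$, and $\partial(t\varphi)(x)=t\,\partial\varphi(x)$ for $t\ge0$. The set $\partial\varphi(x)$ is compact, and the norms of its elements do not exceed any local Lipschitz constant of $\varphi$.*

(iii) *If $\Pi:\mathbb R^N\to\mathbb R$ is Lipschitz near $F(x)$, then*
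$$\partial(\Pi\circ F)(x)\subset\bigcup\{\partial\langle y,F\rangle(x):y\in\partial\Pi(F(x))\}.$$

We call a set or a function *definable* if it is globally subanalytic. The next facts, which are used only in Theorem 3.4, can be found in [17].

**Proposition 2.2** (i) *Semialgebraic sets and compact subanalytic sets are definable. Definability is preserved by finite unions, complements, products and projections, and hence by differentiation and by finite-valued partial suprema and infima. A definable subset of $\mathbb R$ is a finite union of points and intervals.*

(ii) *A definable family of nonempty sets has a definable selection.*

(iii) *A definable function $z:\,]0,t_0[\,\to\mathbb R$ is $C^1$ for small $t$. Either it vanishes for small $t$, or there are $c\ne0$ and $e\in\mathbb Q$ such that $z(t)\sim ct^e$ and $tz'(t)/z(t)\to e$ as $t\downarrow0$. In particular, $tz'(t)\to0$ if $z$ is bounded.*

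The problem under study is
$$\text{(MOP)}\qquad\min f(x)\quad\text{subject to}\quad x\in S:=\{x\in\Omega:g(x)\le0,\ h(x)=0\},$$
where $\Omega\subset\mathbb R^n$ is closed and $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^r$ are locally Lipschitz. We call (MOP) *smooth* if $\Omega=\mathbb R^n$ and $f,g,h$ are $C^1$. This is the setting of [8].

Fix $x^0\in S$, let $J:=\{j:g_j(x^0)=0\}$, and put
$$\Gamma(x):=\min_{1\le l\le p}\big(f_l(x^0)-f_l(x)\big),\qquad\nu(x):=\|(g(x)_+,h(x))\|.$$
The point $x^0$ is a *local weak efficient solution* iff there is $\delta_0>0$ such that
$$\Gamma(x)\le0\quad\forall x\in S\cap\bar B(x^0,\delta_0).\tag{1}$$

For $x\in\Omega$ and $(\lambda,\mu,\tau)\in\mathbb R^p_+\times\mathbb R^m_+\times\mathbb R^r$, the *residual* is
$$R(x,\lambda,\mu,\tau):=\operatorname{dist}\Big(0,\ \sum_l\lambda_l\partial f_l(x)+\sum_j\mu_j\partial g_j(x)+\sum_i\partial(\tau_ih_i)(x)+N_\Omega(x)\Big).$$
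For a smooth problem, it is the norm of the gradient of the Lagrangian.

We call $x^0$ a *KKT-point* iff $R(x^0,\lambda,\mu,\tau)=0$ for some $(\lambda,\mu,\tau)\in\Lambda\times\mathbb R^m_+\times\mathbb R^r$ with $\mu_j=0$ for $j\notin J$. It is a *trivial KKT-point* iff one can take $(\mu,\tau)=0$.

Given sequences $(x^k)\subset\Omega$ and $(\lambda^k,\mu^k,\tau^k)\subset\mathbb R^p_+\times\mathbb R^m_+\times\mathbb R^r$, we write
$$R_k:=R(x^k,\lambda^k,\mu^k,\tau^k),\qquad\Gamma_k:=\Gamma(x^k),\qquad s_k:=\langle\mu^k,g(x^k)\rangle+\langle\tau^k,h(x^k)\rangle.$$
For $\theta>0$ we consider the following conditions, labeled as in [8]:

- (A0) $x^k\to x^0$;
- (A1) $R_k\to0$;
- (A2) $\lambda^k\in\Lambda$;
- (A3) $\mu^k_j=0$ for all $j\notin J$ and all large $k$;
- (E1) $\mu^k=b_kg(x^k)_+$ and $\tau^k=b_kh(x^k)$, with $b_k>0$;
- (E2$_\theta$) $f_l(x^k)-f_l(x^0)+\theta s_k\le0$ for all $l$ and $k$, that is, $\theta s_k\le\Gamma_k$.

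The AKKT condition consists of (A0)–(A3). Theorem 3.1 of [8] asserts all six conditions, with $\theta=1$, at the local weak efficient solutions of smooth problems. It allows different factors for $\mu^k$ and $\tau^k$ in (E1).

## 3 Quantitative AKKT Condition for Multiobjective Optimization Problems

We begin with the functions that measure the rate.

**Definition 3.1** A *gauge* is a continuous nondecreasing function $\sigma:[0,\infty[\,\to[0,\infty[$ that vanishes exactly at $0$. We put
$$I_\sigma(t):=\int_0^t\frac{du}{\sigma(u)},$$
and call $\sigma$ *integrable* iff $I_\sigma(1)<\infty$.

A gauge that equals $t^\beta$ with $0<\beta<1$, or $t\log^{1+\varepsilon}(1/t)$ with $\varepsilon>0$, near zero is integrable. One that equals $t\log(1/t)$ near zero is not.

**Definition 3.2** Let $\sigma$ be a gauge and $\theta>0$. The point $x^0\in S$ satisfies the *$(\sigma,\theta)$-AKKT condition* iff there are sequences satisfying (A0), (A2), (E1), (E2$_\theta$) and

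- (A1$_\sigma$) $R_k\le\sigma(\Gamma_k)$ for all $k$.

*Remark 3.1* Under (E1) one has $s_k=b_k\nu(x^k)^2\ge0$. Hence $\Gamma_k\ge0$ by (E2$_\theta$), and (A1$_\sigma$) makes sense. Conditions (A1) and (A3) follow from the others. A trivial KKT-point satisfies the definition for all $\sigma$ and $\theta$, with $x^k=x^0$.

Our first lemma reads off multipliers from a penalized problem.

**Lemma 3.1** *Let $\rho,q>0$, let $w$ be Lipschitz near $\bar x\in\Omega$, and let $\bar x$ be a local minimizer of $-\Gamma+\rho\nu^q+w$ on $\Omega$. Assume that $\nu(\bar x)>0$ or $q\ge1$. Then there is $(\lambda,\mu,\tau)\in\Lambda\times\mathbb R^m_+\times\mathbb R^r$ such that*
$$R(\bar x,\lambda,\mu,\tau)\le\max\{\|\xi\|:\xi\in\partial w(\bar x)\},$$
*and $\lambda_l=0$ whenever $f_l(x^0)-f_l(\bar x)>\Gamma(\bar x)$. Moreover:*

(a) *If $\nu(\bar x)>0$, then $(\mu,\tau)=b\,(g(\bar x)_+,h(\bar x))$ with $b=q\rho\nu(\bar x)^{q-2}$. Hence $\langle\mu,g(\bar x)\rangle+\langle\tau,h(\bar x)\rangle=q\rho\nu(\bar x)^q$.*

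(b) *If $\nu(\bar x)=0$ and $q>1$, then $(\mu,\tau)=0$.*

(c) *If $\nu(\bar x)=0$ and $q=1$, then $\mu_j=0$ whenever $g_j(\bar x)<0$.*

*Proof* The function $-\Gamma$ is the composition of $f-f(x^0)$ with $a\mapsto\max_la_l$. The subgradients of the latter function are the elements of $\Lambda$ supported on the maximal components.

Also, $\rho\nu^q=\Pi\circ(g,h)$, where $\Pi(y,z):=\rho\|(y_+,z)\|^q$. Where $\Pi>0$, this function is $C^1$ with gradient $q\rho\|(y_+,z)\|^{q-2}(y_+,z)$. If $q>1$, it is $C^1$ everywhere and its gradient vanishes at its zeros. If $q=1$, it is $\rho$ times the distance to the convex cone $(-\mathbb R^m_+)\times\{0\}$, so its subgradients at a point of this cone are normal to the cone. The conclusion follows from Proposition 2.1. $\square$

The second lemma deals with the KKT-points of $C^{1,1}$ problems.

**Lemma 3.2** *Let $\Omega=\mathbb R^n$, let $f,g,h$ be $C^{1,1}$, and let $x^0$ be a KKT-point. Then there are a constant $C$ and sequences satisfying* (A0), (A2), (E1), (E2$_1$) *and $R_k+\|x^k-x^0\|\le C\Gamma_k$.*

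*Proof* All gradients in this proof are taken at $x^0$. For $d\in\mathbb R^n$, let $A(d)\in\mathbb R^m\times\mathbb R^r$ have components $\langle\nabla g_j,d\rangle_+$ for $j\in J$, zero for $j\notin J$, and $\langle\nabla h_i,d\rangle$ for $i=1,\dots,r$. Put
$$Q(d):=\max_l\langle\nabla f_l,d\rangle+\tfrac12\|A(d)\|^2.$$
If $(\bar\lambda,\bar\mu,\bar\tau)$ is a KKT multiplier, then
$$\max_l\langle\nabla f_l,d\rangle\ge\sum_l\bar\lambda_l\langle\nabla f_l,d\rangle\ge-\|(\bar\mu,\bar\tau)\|\,\|A(d)\|.$$
So $Q$ is bounded below. Being convex and piecewise linear-quadratic, it has a minimizer $d$ [16, Corollary 11.16].

Set $(\mu,\tau):=A(d)$. Since $0\in\partial Q(d)$, there is $\lambda\in\Lambda$, supported on the indices that attain the maximum in $Q(d)$, such that
$$\sum_l\lambda_l\nabla f_l+\sum_j\mu_j\nabla g_j+\sum_i\tau_i\nabla h_i=0.$$
Taking the scalar product with $d$ gives $\max_l\langle\nabla f_l,d\rangle=-\|A(d)\|^2$.

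If $A(d)=0$, then $x^0$ is a trivial KKT-point and constant sequences suffice. Otherwise, at $x=x^0+td$ with $t\downarrow0$,
$$(g(x)_+,h(x))=tA(d)+O(t^2),\qquad\Gamma(x)=t\|A(d)\|^2+O(t^2).$$
Choose $b:=\Gamma(x)/\nu(x)^2=(1+O(t))/t$. The multipliers $b\,(g(x)_+,h(x))$ equal $(\mu,\tau)+O(t)$, and their complementarity sum equals $\Gamma(x)$. Together with $\lambda$, they have residual $O(t)$. It remains to let $t$ run through a sequence of small numbers tending to zero. $\square$

We can now state the main result.

**Theorem 3.1** *Let $x^0$ be a local weak efficient solution of* (MOP), *and let $\sigma$ be an integrable gauge. Assume one of the following:*

(i) $0<\theta<1$;

(ii) *$\theta=1$ and $x^0$ is not a KKT-point;*

(iii) *$\theta=1$, $\Omega=\mathbb R^n$ and $f,g,h$ are $C^{1,1}$;*

(iv) *$0<\theta<1+\alpha$, the problem is smooth, $g$ and $h$ are $C^{1,\alpha}$, and $x^0$ is not a KKT-point.*

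*Then $x^0$ satisfies the $(\sigma,\theta)$-AKKT condition, with sequences for which, in addition,*
$$\|x^k-x^0\|\le I_\sigma(\Gamma_k)\quad\forall k.\tag{2}$$

*Proof* Take $\delta_0$ as in (1) with $\delta_0<I_\sigma(1)$. Let $w:[0,I_\sigma(1)[\,\to[0,1[$ be the inverse of $I_\sigma$. Then $w(0)=0$, $w>0$ elsewhere, and $w'=\sigma\circ w$ away from zero. As $\sigma(0)=0$, the function $w$ is $C^1$ up to zero, with $w'(0)=0$. Consequently $W(x):=w(\|x-x^0\|)$ is $C^1$ on a neighborhood of $\bar B(x^0,\delta_0)$, and
$$\|\nabla W(x)\|=\sigma(W(x)),\qquad\|x-x^0\|=I_\sigma(W(x)).\tag{3}$$

For $k\in\mathbb N$, let $x^k$ minimize
$$\psi_k(x):=-\Gamma(x)+k\,\nu(x)^{1/\theta}+W(x)$$
on the compact set $\Omega\cap\bar B(x^0,\delta_0)$. Then $\psi_k(x^k)\le\psi_k(x^0)=0$. We first prove the conclusion under the assumption that
$$\psi_k(x^k)<0\quad\forall k.\tag{4}$$
In this case,
$$k\,\nu(x^k)^{1/\theta}+W(x^k)<\Gamma_k.\tag{5}$$
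Thus $\Gamma_k>0$, and $\nu(x^k)>0$ by (1). Since $(\Gamma_k)$ is bounded, $\nu(x^k)\to0$. Every accumulation point $z$ of $(x^k)$ is therefore feasible. By (5) and (1), it satisfies $W(z)\le\Gamma(z)\le0$, so $z=x^0$. This proves (A0).

Discarding finitely many terms, we may assume that each $x^k$ is interior to the ball. Lemma 3.1(a) gives multipliers satisfying (A2) and (E1), with
$$\theta s_k=k\,\nu(x^k)^{1/\theta},\qquad R_k\le\|\nabla W(x^k)\|.$$
By (5), $\theta s_k\le\Gamma_k$ and $W(x^k)\le\Gamma_k$. The first inequality is (E2$_\theta$). The second, combined with (3), yields (A1$_\sigma$) and (2).

Now suppose that (4) fails. Then $x^0$ is a local minimizer of some $\psi_k$ on $\Omega$. Recall that $\nabla W(x^0)=0$.

In case (i), Lemma 3.1(b) shows that $x^0$ is a trivial KKT-point, and constant sequences have all the required properties.

In cases (ii) and (iii), Lemma 3.1(c) shows that $x^0$ is a KKT-point. This is excluded in (ii). In (iii) we use the sequences of Lemma 3.2. Monotonicity of $\sigma$ gives $t/\sigma(t)\le I_\sigma(t)$. Since $I_\sigma(t)\to0$ and $\sigma(t)\to0$ as $t\downarrow0$, both $\sigma(t)/t$ and $I_\sigma(t)/t$ tend to infinity. Hence (A1$_\sigma$) and (2) hold for all large $k$.

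In case (iv), Motzkin's theorem of the alternative provides $d$ such that
$$\langle\nabla f_l(x^0),d\rangle<0\ \ \forall l,\qquad\langle\nabla g_j(x^0),d\rangle\le0\ \ \forall j\in J,\qquad\langle\nabla h_i(x^0),d\rangle=0\ \ \forall i.$$
For some $c>0$ and all small $t>0$, we then have $\Gamma(x^0+td)\ge ct$, while $\nu(x^0+td)=O(t^{1+\alpha})$ and $W(x^0+td)=o(t)$. As $(1+\alpha)/\theta>1$, it follows that $\psi_k(x^0+td)<0$ for small $t>0$. So (4) cannot fail in this case. $\square$

If the rate is not required, the endpoint values of $\theta$ are reached as well.

**Corollary 3.1** *At every local weak efficient solution of* (MOP) *there are sequences satisfying* (A0)–(A3), (E1) *and* (E2$_1$). *If the problem is smooth, $g$ and $h$ are $C^{1,\alpha}$, and $x^0$ is not a KKT-point, then* (E2$_1$) *can be replaced by* (E2$_{1+\alpha}$).

*Proof* Let $\bar\theta$ be $1$ or $1+\alpha$, respectively, and let $t_k\in\,]0,1[$ tend to $1$. For each $k$, apply Theorem 3.1 with $\theta=t_k\bar\theta$ and any integrable gauge. Select one term $(x^k,\lambda^k,\mu^k,\tau^k)$ whose residual and distance to $x^0$ are at most $1/k$. The multipliers $(\lambda^k,t_k\mu^k,t_k\tau^k)$ satisfy (E1) and (E2$_{\bar\theta}$).

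Write a vector that realizes the original residual as $\xi+\eta$, where $\xi\in\sum_l\lambda^k_l\partial f_l(x^k)$ and $\eta$ collects the remaining terms. The new residual is at most
$$\|\xi+t_k\eta\|\le t_k\|\xi+\eta\|+(1-t_k)\|\xi\|.$$
This tends to zero, because $f$ is Lipschitz near $x^0$. $\square$

Corollary 3.1 contains [8, Theorem 3.1] and doubles the constant in [9, Theorem 3.1]. The next example shows that its constants are optimal, and that $\theta=1$ cannot be added to case (i) of Theorem 3.1.

*Example 3.1* Let $n=p=1$, $\Omega=\mathbb R$, $x^0=0$ and $0<\alpha\le1$.

(a) Take $f(x)=-x-x_+^{1+\alpha}$ and $h(x)=x$. The solution $x^0$ is a KKT-point. Conditions (A0)–(A2) and (E1) force $\tau^k\to1$ and $x^k>0$ for large $k$. Hence $s_k/\Gamma_k\to1$, and no $\theta>1$ is possible.

Moreover, (E2$_1$) means $\tau^k\le1+(x^k)^\alpha$, which implies $R_k\ge\alpha(x^k)^\alpha$. Since $\Gamma_k\sim x^k$, the $(\sigma,1)$-AKKT condition fails for $\sigma(t)=t^\beta$ whenever $\alpha<\beta<1$. So $C^{1,1}$ cannot be weakened to $C^{1,\alpha}$ with $\alpha<1$ in case (iii).

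(b) Take $f(x)=-x$ and $g(x)=x_+^{1+\alpha}$. The solution $x^0$ is not a KKT-point. Along any AKKT sequence, $\mu^k(1+\alpha)(x^k)_+^\alpha\to1$, so $s_k/\Gamma_k\to1/(1+\alpha)$. Hence no $\theta>1+\alpha$ is possible. As $\alpha$ is arbitrary, no constant larger than $1$ is valid in case (ii).

We turn to the optimality of the rates. The following theorem shows that integrability is necessary, and that the right-hand side of (2) cannot be multiplied by a constant smaller than one. This remains so if (E1) is abandoned.

**Theorem 3.2** *Let $\sigma$ be a gauge. Let $\omega:[0,\infty[\,\to[0,\infty[$ be continuous, nondecreasing and positive on $]0,\infty[$, and assume that*
$$\limsup_{t\downarrow0}\frac{I_\sigma(t)}{\omega(t)}>1.$$
*Then there is a $C^\infty$ function $g:\mathbb R^2\to\mathbb R$ such that $x^0=0$ is a global solution of*
$$\min\,-x_1\quad\text{subject to}\quad g(x)\le0,$$
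*and no sequences with $x^k\to0$, $\lambda^k=1$ and $\Gamma_k\ge0$ satisfy both $R_k\le\sigma(\Gamma_k)$ and $\|x^k\|\le\omega(\Gamma_k)$.*

*In particular, if $\sigma$ is not integrable, the choice $\omega\equiv1$ gives a problem whose solution $x^0$ fails the $(\sigma,\theta)$-AKKT condition for every $\theta>0$.*

*Proof* Choose $\kappa>1$ and $t_i\downarrow0$ with $I_\sigma(t_i)>\kappa^2\omega(t_i)$. A partition of unity gives a $C^\infty$ function $\tilde\sigma$ on $]0,\infty[$ with $\kappa\sigma\le\tilde\sigma\le\kappa^2\sigma$. Let $P$ be a primitive of $1/\tilde\sigma$, and put
$$\Phi(x):=P(x_1)-x_2\quad(x_1>0),\qquad K:=\{x:x_1>0,\ |x_2|\le\omega(x_1)\}.$$

For each $i$ there is $a_i\in\,]0,t_i[$ such that
$$P(a_i)+\omega(a_i)<P(t_i)-\omega(t_i).$$
If $\omega(0)=0$, this follows from $\int_0^{t_i}du/\tilde\sigma(u)>\omega(t_i)$. If $\omega(0)>0$, then $I_\sigma(t_i)$ does not tend to zero. In that case $\sigma$ is not integrable, and $P(a)\to-\infty$ as $a\downarrow0$.

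By continuity, there are $c_i<c_i'$ and $a_i<a_i'<t_i'<t_i$ such that
$$\Phi<c_i\ \text{ on }K\cap\{a_i\le x_1\le a_i'\},\qquad\Phi>c_i'\ \text{ on }K\cap\{t_i'\le x_1\le t_i\}.\tag{6}$$
For $u<v$, let $\eta_{u,v}:\mathbb R\to[0,1]$ be a $C^\infty$ function equal to $0$ on $]-\infty,u]$ and to $1$ on $[v,\infty[$. Define $G_i(x):=0$ for $x_1\le0$, and
$$G_i(x):=\eta_{t_i',t_i}(x_1)+\big(1-\eta_{t_i',t_i}(x_1)\big)\,\eta_{a_i,a_i'}(x_1)\,\eta_{c_i,c_i'}(\Phi(x))\quad\text{for }x_1>0.$$
This function is nonnegative and $C^\infty$. It equals $0$ for $x_1\le a_i$ and $1$ for $x_1\ge t_i$.

Let $x\in K$. By (6), in a neighborhood of $x$ the function $G_i$ coincides with $0$ if $x_1\le a_i'$, with $1$ if $x_1\ge t_i'$, and with $\eta_{c_i,c_i'}\circ\Phi$ otherwise. Therefore $\nabla G_i(x)$ is a multiple of $\nabla\Phi(x)$, that is, of $(1,-\tilde\sigma(x_1))$.

Choose $\varepsilon_i>0$ so that all derivatives of $\varepsilon_iG_i$ of orders $0,\dots,i$ are bounded by $2^{-i}$ on $\bar B(0,i)$. Then $g:=\sum_i\varepsilon_iG_i$ is $C^\infty$. It is positive for $x_1>0$, and it vanishes together with its gradient for $x_1\le0$. Hence $S=\{x_1\le0\}$, the origin is a global solution, and $\Gamma(x)=x_1$.

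If $x_1=0$, the residual equals $1$ for every multiplier $\mu$. If $x_1>0$ and $\|x\|\le\omega(x_1)$, then $x\in K$. For every $\mu$, the residual is then at least the distance from $(1,0)$ to the line spanned by $(1,-\tilde\sigma(x_1))$, which is
$$\frac{\tilde\sigma(x_1)}{\sqrt{1+\tilde\sigma(x_1)^2}}\ge\frac{\kappa\,\sigma(x_1)}{\sqrt{1+\kappa^4\sigma(x_1)^2}}.$$
For small $x_1$ this exceeds $\sigma(x_1)$. $\square$

Thus smoothness of the data does not improve the rate. Convexity and subanalyticity do. For both classes, the relevant condition is
$$\limsup_{t\downarrow0}\frac{\sigma(t)}{t}=\infty.\tag{7}$$

**Theorem 3.3** *Suppose that $\Omega$ and all $f_l$ and $g_j$ are convex, and that $h$ is affine. Let $x^0$ be a local weak efficient solution, and let the gauge $\sigma$ satisfy* (7). *Then the $(\sigma,\theta)$-AKKT condition holds at $x^0$ for $0<\theta<1$. It also holds for $\theta=1$ if $x^0$ is not a KKT-point.*

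*Proof* By Remark 3.1, we may assume that $x^0$ is not a trivial KKT-point. For $\rho>0$, the function $D_\rho:=\Gamma-\rho\nu^{1/\theta}$ is concave and vanishes at $x^0$. By Lemma 3.1(b) and (c), $x^0$ is not a local maximizer of $D_\rho$ on $\Omega$.

Fix $\delta\in\,]0,\delta_0]$, and let $M(\rho)>0$ be the maximum of $D_\rho$ on $\Omega\cap\bar B(x^0,\delta)$. The function $M$ is continuous. As $\rho\to\infty$, the maximizers accumulate only at feasible points, so $M(\rho)\to0$ by (1). Hence $M$ takes all sufficiently small positive values. By (7), we can choose $\rho$ such that $t:=M(\rho)$ satisfies $\sigma(t)\ge t/\delta$. Let $\bar x$ be a corresponding maximizer.

If $x\in\Omega$ and $\|x-x^0\|>\delta$, concavity along the segment $[x^0,x]$ gives $D_\rho(x)\le t\|x-x^0\|/\delta$. So $\bar x$ minimizes
$$-D_\rho(x)+\frac t\delta\big(\|x-x^0\|-\delta\big)_+$$
on all of $\Omega$. Moreover, $\Gamma(\bar x)=t+\rho\nu(\bar x)^{1/\theta}>0$, and thus $\nu(\bar x)>0$.

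Lemma 3.1(a) gives multipliers as in (A2) and (E1). Their complementarity sum $s$ and their residual $R$ satisfy
$$\theta s=\rho\nu(\bar x)^{1/\theta}\le\Gamma(\bar x),\qquad R\le t/\delta\le\sigma(t)\le\sigma(\Gamma(\bar x)).$$
Taking $\delta=\delta_0/k$ produces the required sequences. $\square$

We call (MOP) *subanalytic* near $x^0$ if, for some $\delta>0$, the set $\Omega\cap\bar B(x^0,\delta)$ and the restrictions of $f,g,h$ to $\bar B(x^0,\delta)$ are definable. This covers semialgebraic problems, and problems with real analytic functions and $\Omega=\mathbb R^n$. Define the exact penalty exponent
$$\gamma_0:=\sup\{\gamma>0:\ \Gamma\le C\nu^\gamma\text{ on }\Omega\cap\bar B(x^0,\delta)\text{ for some }C,\delta>0\}.$$
We also use a complementarity condition for the objectives:

- (E3) $\lambda^k_l=0$ whenever $f_l(x^0)-f_l(x^k)>\Gamma_k$.

**Theorem 3.4** *Let* (MOP) *be subanalytic near a local weak efficient solution $x^0$ that is not a trivial KKT-point. Then $0<\gamma_0\le1$, and the following statements hold.*

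(i) *For every gauge $\sigma$ satisfying* (7), *there are sequences satisfying* (A0), (A2), (E1), (E3), *$\Gamma_k>0$ and*
$$R_k\le\sigma(\min\{s_k,\Gamma_k\}),\qquad s_k/\Gamma_k\to\gamma_0.$$
*In particular, the $(\sigma,\theta)$-AKKT condition holds for $0<\theta<1/\gamma_0$.*

(ii) *Suppose also that the problem is smooth, and let $\sigma$ be a gauge such that $\sigma(t)=O(t^\beta)$ as $t\downarrow0$ for every $\beta<1$. Then all sequences satisfying* (A0), (A1$_\sigma$), (A2), (E1), (E3) *and $\Gamma_k>0$ have $\liminf_ks_k/\Gamma_k\ge\gamma_0$.*

*Proof* Take $\delta_0$ in (1) so small that the data are definable on $\bar B(x^0,\delta_0)$. For $0<\delta<\delta_0$ and $u>0$, put
$$v_\delta(u):=\max\{\Gamma(x):x\in\Omega\cap\bar B(x^0,\delta),\ \nu(x)\le u\}.$$
By (1) and compactness, $v_\delta(u)\to0$ as $u\downarrow0$. Also $v_\delta(u)>0$. Otherwise $x^0$ would be a local minimizer of $-\Gamma+\nu^2$ on $\Omega$, and hence a trivial KKT-point by Lemma 3.1(b). Proposition 2.2 now gives
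$$v_\delta(u)\sim c_\delta u^{\gamma(\delta)}\quad(u\downarrow0),\qquad c_\delta>0,\quad0<\gamma(\delta)\in\mathbb Q.$$
Since $v_\delta$ is bounded, there is $C_\delta>0$ such that
$$\Gamma\le C_\delta\,\nu^{\gamma(\delta)}\quad\text{on }\Omega\cap\bar B(x^0,\delta),\tag{8}$$
and no larger exponent is possible on this set. Lemma 3.1(b) and (8) show that $\gamma(\delta)\le1$. The function $\gamma(\cdot)$ is nonincreasing, and $\gamma(\delta)\to\gamma_0$ as $\delta\downarrow0$. Hence $0<\gamma_0\le1$.

(i) Fix $k$. A map from an interval into $\mathbb Q$ cannot be injective. So there are $0<\delta'<\delta<\delta_0/k$ with $\gamma(\delta')=\gamma(\delta)=:\gamma$. Put $\chi(x):=\delta^2-\|x-x^0\|^2$ and
$$V(u):=\max\{\chi(x)\Gamma(x):x\in\Omega\cap\bar B(x^0,\delta),\ \nu(x)\le u\}.$$
The function $V$ is definable, and $(\delta^2-\delta'^2)v_{\delta'}\le V\le\delta^2v_\delta$. Therefore $V(u)\sim au^\gamma$ for some $a>0$.

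For $\rho>0$, let $x_\rho$ maximize $\chi\Gamma-\frac\rho2\nu^2$ on $\Omega\cap\bar B(x^0,\delta)$. Denote by $\chi_\rho$, $\Gamma_\rho$ and $u_\rho$ the values of $\chi$, $\Gamma$ and $\nu$ at $x_\rho$. The maximum is at least $V(u)-\frac\rho2u^2$ for every $u>0$, so it is positive, as $\gamma<2$. Thus $\chi_\rho$, $\Gamma_\rho$ and $u_\rho$ are positive. Since $\chi_\rho\Gamma_\rho\le V(u_\rho)$, we also get
$$\chi_\rho\Gamma_\rho=V(u_\rho),\qquad V(u)-\tfrac\rho2u^2\le V(u_\rho)-\tfrac\rho2u_\rho^2\quad\forall u>0.\tag{9}$$

Positivity of the maximum gives $\rho u_\rho^2<2V(u_\rho)$, so $u_\rho\to0$ as $\rho\to\infty$. Let $\ell$ be an accumulation point of $\rho u_\rho^2/V(u_\rho)$. Put $u=\zeta u_\rho$ in (9), divide by $V(u_\rho)$ and pass to the limit. This gives
$$\zeta^\gamma-1\le\tfrac\ell2(\zeta^2-1)\quad\forall\zeta>0.$$
Equality holds at $\zeta=1$, so the derivatives agree there and $\ell=\gamma$. Hence
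$$\frac{\rho u_\rho^2}{V(u_\rho)}\to\gamma,\qquad u_\rho^{2-\gamma}\sim\frac{\gamma a}{\rho}.\tag{10}$$
Furthermore,
$$\delta^2\ge\chi_\rho=\frac{V(u_\rho)}{\Gamma_\rho}\ge\frac{V(u_\rho)}{v_\delta(u_\rho)}\to\frac a{c_\delta}>0.\tag{11}$$

Since $\chi$ and $\Gamma$ are Lipschitz on the ball, there is $L$ such that, on the ball,
$$\chi(x)\Gamma(x)\ge\chi_\rho\Gamma(x)+\Gamma_\rho(\chi(x)-\chi_\rho)-L\|x-x_\rho\|^2,$$
with equality at $x_\rho$. As $x_\rho$ is interior to the ball, it is a local minimizer on $\Omega$ of
$$-\Gamma(x)+\frac{\rho}{2\chi_\rho}\nu(x)^2+\frac{L\|x-x_\rho\|^2-\Gamma_\rho\chi(x)}{\chi_\rho}.$$
Lemma 3.1(a) gives multipliers as in (A2), (E1) and (E3), whose residual and complementarity sum satisfy
$$R_\rho\le\frac{2\delta\,\Gamma_\rho}{\chi_\rho},\qquad s_\rho=\frac{\rho u_\rho^2}{\chi_\rho}.$$

By (9)–(11), $s_\rho/\Gamma_\rho\to\gamma$. By the same relations, there are $c,C>0$ such that $t:=c\rho^{-\gamma/(2-\gamma)}$ satisfies
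$$\min\{s_\rho,\Gamma_\rho\}\ge t,\qquad R_\rho\le Ct$$
for all large $\rho$. As $\rho$ varies, $t$ takes all small positive values. By (7), we can choose $\rho$ with $\sigma(t)\ge Ct$ and $|s_\rho/\Gamma_\rho-\gamma|\le1/k$. Take $x_\rho$ and its multipliers as the $k$th terms. Since $\delta<\delta_0/k$, we have $x^k\to x^0$ and $\gamma\to\gamma_0$ as $k\to\infty$. This proves (i).

(ii) We may assume that the lower limit is finite. Let $\kappa>\liminf_ks_k/\Gamma_k$ and $0<\delta<\delta_0$. It suffices to prove that $\kappa\ge\gamma(\delta)$.

For $t>0$, let $Z_t$ be the set of $(x,\lambda,b)\in\bar B(x^0,\delta)\times\Lambda\times\,]0,\infty[$ such that
$$\Gamma(x)=t,\qquad b\,\nu(x)^2\le\kappa t,\qquad\lambda_l\big(f_l(x^0)-f_l(x)-t\big)=0\ \ \forall l.$$
This is a definable family. It is nonempty at $t=\Gamma_k$ for infinitely many $k$, and hence for all small $t$. Put
$$E(x,\lambda,b):=\sum_l\lambda_l\nabla f_l(x)+\tfrac b2\nabla(\nu^2)(x),\qquad M(t):=\inf_{Z_t}\|E\|.$$
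Then $M(\Gamma_k)\le\sigma(\Gamma_k)$ for infinitely many $k$. Proposition 2.2(iii) and the assumption on $\sigma$ give $M(t)=O(t)$. So there is a definable selection $(x(t),\lambda(t),b(t))\in Z_t$ along which $\|E\|\le M(t)+t=O(t)$.

For small $t$, this selection is $C^1$ and the support of $\lambda(t)$ is constant. For $l$ in this support, $f_l(x(t))=f_l(x^0)-t$. By (1), $u(t):=\nu(x(t))$ is positive, so $u(t)\sim ct^e$ with $c>0$ and $e\ge0$. The chain rule gives
$$\langle E,x'(t)\rangle=-1+\frac{b(t)u(t)^2}{t}\cdot\frac{tu'(t)}{u(t)}.$$
The left-hand side tends to zero, because $tx'(t)\to0$. Therefore $1\le\kappa e$. On the other hand, (8) gives $t\le C_\delta u(t)^{\gamma(\delta)}$, so $e\gamma(\delta)\le1$. Hence $\kappa\ge\gamma(\delta)$. $\square$

A gauge equal to $t\log(1/t)$ near zero is allowed in both parts. For such a gauge and a smooth subanalytic problem, the least possible limit of $s_k/\Gamma_k$ over the sequences in (ii) is exactly $\gamma_0$.

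One example shows that (7) is needed in both of the last two theorems.

*Example 3.2* Suppose that (7) fails, and choose $C>0$ with $\sigma(t)\le Ct/4$ for small $t$. On $\Omega=\mathbb R^2$, take
$$f(x)=-x_1,\qquad g(x)=z-y,\qquad\text{where }y:=1+Cx_2,\quad z:=\sqrt{x_1^2+y^2}.$$
The problem is convex and semialgebraic, and its data are analytic near the solution $x^0=0$. Near the origin,
$$\nabla g(x)=\frac{x_1}{z}\,(1,-a),\qquad a:=\frac{Cx_1}{y+z}.$$
If $x_1=0$, the residual is $1$. If $x_1>0$ and $x$ is close to $0$, the residual is at least $a/\sqrt{1+a^2}>Cx_1/4\ge\sigma(\Gamma(x))$ for every multiplier. So the $(\sigma,\theta)$-AKKT condition fails for every $\theta>0$.

Combining Theorems 3.1–3.4 with Remark 3.1 and Example 3.2, we obtain the following classification.

**Corollary 3.2** *Let $\sigma$ be a gauge and $0<\theta<1$. The $(\sigma,\theta)$-AKKT condition is necessary for local weak efficiency*

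(a) *in all locally Lipschitz problems, or in all smooth problems with $C^\infty$ data, if and only if $\sigma$ is integrable;*

(b) *in all convex problems, or in all subanalytic problems, if and only if $\sigma$ satisfies* (7).

*Remark 3.2* The bound in terms of $s_k$ in Theorem 3.4 does not extend to $C^\infty$ data, even for power gauges. Take $f(x)=-x_1$ and $g(x)=H(u)$ with $u=x_1e^{x_2}$, where $H(u)=\exp(-e^{1/u})$ for $u>0$ and $H(u)=0$ otherwise. Then $\nabla g(x)=H'(u)e^{x_2}(1,x_1)$. Along any AKKT sequence at the solution $x^0=0$, we have $x_1^k>0$ and $R_k\ge x_1^k/2$ for large $k$, while $s_k\sim H(u_k)/H'(u_k)=u_k^2e^{-1/u_k}$. Hence $R_k/s_k^\beta\to\infty$ for every $\beta>0$.

## 4 Relations of the Quantitative AKKT Condition with Other Optimality Conditions

For the sequences of Definition 3.2, each product $\mu^k_jg_j(x^k)$ and $\tau^k_ih_i(x^k)$ lies in $[0,\Gamma_k/\theta]$. So the $(\sigma,\theta)$-AKKT condition implies the AKKT condition, together with the sign and convergence conditions of [8, Remark 3.2]. For smooth scalar problems, it therefore implies the complementary AKKT condition of [2].

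The rate can also be expressed through the distance to the feasible set.

**Proposition 4.1** *Under the hypotheses of Theorem* 3.1, *there are sequences satisfying* (A0)–(A3), (E1), (E2$_\theta$) *and*
$$R_k\le\sigma(\operatorname{dist}(x^k,S))\quad\forall k.$$
*For every gauge that is not integrable, this conclusion fails in some scalar $C^\infty$ problem.*

*Proof* Let $L>0$ be a Lipschitz constant of $\Gamma$ near $x^0$. If $x$ is close to $x^0$, so is any nearest point $y\in S$ to $x$, and $\Gamma(y)\le0$ by (1). Hence $\Gamma(x)\le L\operatorname{dist}(x,S)$. Now apply Theorem 3.1 to the integrable gauge $t\mapsto\sigma(t/L)$ and discard finitely many terms.

For the last assertion, use the problem of Theorem 3.2 with $\omega\equiv1$. There $\operatorname{dist}(x,S)=\Gamma(x)$ whenever $\Gamma(x)\ge0$. $\square$

Finally, the rate restricts the candidate points, and not merely the sequences attached to them.

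*Example 4.1* Let $3/4<\beta<1$, $\Omega=\mathbb R^2$, $x^0=0$ and
$$f(x)=-x_1,\qquad g(x)=(x_1)_+^4-x_2^3-(x_1)_+^{3+\beta}x_2.$$
The data are $C^3$. The points $(t,t^{4/3})$ with $t>0$ are feasible, so $x^0$ is not a local solution.

Take $x^k=(t,0)$ and $\mu^k=1/(4t^3)$, with $t=1/k$. Then
$$g(x^k)=t^4>0,\qquad\Gamma_k=t,\qquad s_k=t/4,\qquad R_k=t^\beta/4.$$
Thus (A0)–(A3), (E1) and (E2$_4$) hold, and so do the complementary and the positive AKKT conditions [2, 3]. The bounds $R_k\le(2\Gamma_k)^{1/2}$ and $R_k\le(4\Gamma_k)^{3/4}$ mentioned in Sect. 1 hold too. Moreover, for every $d\in\mathbb R^2$,
$$\mu^k\langle\nabla^2g(x^k)d,d\rangle=\frac3t\,d_1^2-\frac{3+\beta}2\,t^{\beta-1}d_1d_2\ge-t^{2\beta-1}\|d\|^2.$$
So the second-order sequential conditions of [4, 5] are also satisfied.

Now let $x$ be any point with $x_1\le1$, and let $\mu\ge0$ be a multiplier with residual $R<1/2$. Then $\mu\,\partial_1g(x)>1/2$, which forces $x_1>0$. We have $|\partial_2g(x)|=3x_2^2+x_1^{3+\beta}\ge2x_1^{(3+\beta)/2}|x_2|$, and therefore
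$$\partial_1g(x)\le4x_1^3+4x_1^{2+\beta}|x_2|\le6x_1^{-\beta}|\partial_2g(x)|.$$
It follows that $R\ge\mu|\partial_2g(x)|\ge\Gamma(x)^\beta/12$. Hence, for $\sigma(t)=t^{\beta'}$ with $\beta<\beta'<1$, the $(\sigma,\theta)$-AKKT condition fails for every $\theta>0$. Theorem 3.1 thus detects that $x^0$ is not a local solution.

## 5 Conclusions

We have characterized the rates, measured by the improvement of the objectives, that can be imposed on the residual in the AKKT condition. The criterion is an Osgood-type integral for Lipschitz and for $C^\infty$ problems, and unboundedness of $\sigma(t)/t$ near zero for convex and for subanalytic problems. We have also found the best constants in the inequality (E2) of [8], for Lipschitz problems and at non-KKT solutions of smooth problems with $C^{1,\alpha}$ constraints.

These are existence results, and $\Gamma_k$ involves the unknown values $f_l(x^0)$. For subanalytic problems, however, the bound $R_k\le\sigma(s_k)$ uses only the current point and its multipliers. It would be useful to know how penalty and augmented Lagrangian methods behave when this bound serves as the tolerance for their subproblems. Another open matter is the infinite dimensional case, since our proofs rely on the compactness of balls.
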